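# Mode Coupling and the Exact Depth Scales of CNNs: How Far Spatial Structure Propagates in Mean Field Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean field theory of convolutional neural networks (CNNs) assigns to each spatial frequency a depth over which it survives at initialization. These depth scales were obtained by linearizing the covariance recursion at its fixed point. We analyze the nonlinear recursion for sigmoidal activations, from arbitrary positive definite inputs and in all three phases. The linearized scales turn out to be too short in general, by a factor that can be arbitrarily large: the true decay rate is the *subadditive envelope* of the linearized rate. We prove that no input decays more slowly than this. We also prove that almost every input attains the rate, at almost all hyperparameters and, for tanh, at all but countably many critical points. Finally, we give two-sided bounds at criticality that are uniform in the image size. On large images, the worst-case amplitude of a frequency $\theta$ in the main lobe of the kernel falls off with depth $l$ as $e^{-\Theta(|\theta|\sqrt l)}$, where linearization predicts $e^{-\Theta(|\theta|^2l)}$.

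## 1 Introduction

Whether a deep network can be trained depends on how far signals travel through it at initialization. For wide fully-connected networks, Poole et al. (2016) and Schoenholz et al. (2017) reduced this question to a scalar map. That map has an ordered phase and a chaotic phase, and its depth scale $\xi_c$ diverges on the critical line between them.

Xiao et al. (2018) extended the theory to CNNs. They proved that the Jacobian of the covariance map commutes with spatial averaging (their Theorem B.1). They deduced that Fourier modes evolve independently near the fixed point, each with its own depth scale. For a spatially uniform kernel, only the scale of the zero frequency diverges at criticality. This observation motivated their Delta-Orthogonal initialization.

To our knowledge, later work has not determined the decay of these modes beyond linear order. Novak et al. (2019) justified the many-channel limit, and Xiao et al. (2020) applied the linear mode decomposition to the neural tangent kernel. Hayou et al. (2019) proved sharp critical rates for CNNs whose first-layer covariance does not depend on position, so that the nonzero modes are absent. Joudaki and Hofmann (2024) proved global convergence for the scalar map. Tamai et al. (2023) described critical networks through the scaling laws of absorbing phase transitions.

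Linearization can fail even arbitrarily close to the fixed point. The activation multiplies modes $j$ and $j'$ and feeds the product into mode $j+j'$, and a product of two slow modes can outlast a fast one. This mechanism is classical in the theory of normal forms and in the expansions of Foias and Saut (1987). A continuum analogue appears in the asymptotic and numerical study of a quadratic heat equation by Fasondini et al. (2023).

In this work we determine its effect on CNNs. Theorem 2.1 gives the exponential rate and the polynomial correction of every mode. The main difficulty is the lower bound, because the usual kernels have Fourier coefficients of both signs and the competing products might cancel. Corollary 2.2 shows that on large images the depth scales of nonzero frequencies also diverge at criticality, like $\sqrt{\xi_c}$. Theorem 2.3 gives bounds valid at every depth and every image size.

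## 2 Theoretical results

We first recall the recursion and its linearization, and then state the nonlinear results. The theorems are proved in the Supplemental Material (SM).

### 2.1 The mean field recursion

#### 2.1.1 Setting

Consider a CNN on $\mathbb Z_n^d$ with periodic boundary conditions. The bias variance is $\sigma_b^2>0$. The weight variance $\sigma_w^2>0$ is distributed over kernel offsets according to a probability vector $(v_\beta)_{\beta\in\mathbb Z^d}$. We make two standing assumptions.

* The vector $v$ is finitely supported, satisfies $v_\beta=v_{-\beta}$, and is positive at the origin and at the unit vectors.
* The activation $\phi$ is odd and extends to a bounded holomorphic function on a strip around $\mathbb R$. Its derivative is positive and strictly decreasing on $[0,\infty)$.

Uniform kernels of odd width at least 3 satisfy the first assumption, and tanh and erf satisfy the second. With infinitely many channels, the pre-activation covariance obeys (Xiao et al., 2018)

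$$
\Sigma^{l+1}_{\alpha,\alpha'}=\sigma_b^2+\sigma_w^2\sum_\beta v_\beta\,\mathbb E_{h\sim\mathcal N(0,\Sigma^l)}\big[\phi(h_{\alpha+\beta})\phi(h_{\alpha'+\beta})\big].\tag{2.1}
$$

Given the variances, each cyclic diagonal evolves separately. We therefore fix an offset $s\in\mathbb Z_n^d$ and set

$$
q^l(\alpha)=\Sigma^l_{\alpha,\alpha},\qquad u^l(\alpha)=\Sigma^l_{\alpha,\alpha+s}.
$$

We take $2s\ne0$, so that the symmetry of $\Sigma^0$ places no constraint on $u^0$. Write $u^l=\sum_k\hat u^l(k)e_k$, where $e_k(\alpha)=e^{2\pi ik\cdot\alpha/n}$. The averaging operator $(Px)(\alpha)=\sum_\beta v_\beta x(\alpha+\beta)$ satisfies

$$
Pe_k=\lambda_ke_k,\qquad \lambda_k=\lambda(2\pi k/n),\qquad \lambda(\theta)=\sum_\beta v_\beta\cos(\theta\cdot\beta).
$$

Our assumptions give $\lambda_*:=\max_{k\ne0}|\lambda_k|<1$. A mode with $\lambda_k=0$ vanishes from the first layer on, so the frequencies of interest are

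$$
\Gamma=\{k\ne0:\lambda_k\ne0\}.
$$

#### 2.1.2 The linearized depth scales

Let $F(q,q',u)=\sigma_b^2+\sigma_w^2\mathbb E[\phi(h)\phi(h')]$, where $h,h'$ are centered Gaussians with variances $q,q'$ and covariance $u$. The map $V(q)=F(q,q,q)$ has a unique fixed point $q^*$. Let $c^*$ be the least fixed point in $[0,1]$ of $f(c)=F(q^*,q^*,q^*c)/q^*$, and put

$$
\chi_1=f'(1),\qquad \chi=f'(c^*),\qquad \xi_c=-1/\log\chi,\qquad \mu_k=\chi\lambda_k.
$$

The ordered, critical and chaotic phases are $\chi_1<1$, $\chi_1=1$ and $\chi_1>1$. We have $\chi\le1$, with equality exactly at criticality. The linear theory predicts $\hat u^l(k)\propto\mu_k^l$, with depth scale $\xi_k^{\rm lin}=-1/\log|\mu_k|$.

### 2.2 Exact depth scales

**Definition 2.1.** A *decomposition* of $k\in\Gamma$ is a multiset $\mathbf m=\{k_1,\dots,k_m\}$ of elements of $\Gamma$ with sum $k$. Write $\mu^{\mathbf m}=\prod_i\mu_{k_i}$ and

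$$
\rho_k=\max_{\mathbf m}|\mu^{\mathbf m}|,\qquad \xi_k=-1/\log\rho_k.
$$

A decomposition is *optimal* if it attains the maximum. Let $m_k$ be the least number of parts in an optimal decomposition. We call $k$ *sign-definite* if $\lambda_j>0$ whenever $j$ is the sum of a nonempty sub-multiset of an optimal decomposition of $k$.

Equivalently, $1/\xi$ is the subadditive envelope of $1/\xi^{\rm lin}$:

$$
\frac1{\xi_k}=\min_{m\ge1}\ \min_{k_1+\dots+k_m=k}\ \sum_{i=1}^m\frac1{\xi^{\rm lin}_{k_i}}.\tag{2.2}
$$

**Theorem 2.1.** *For each $k\in\Gamma$ there is an integer $\nu_k$, independent of the input, such that $\hat u^l(k)=O(l^{\nu_k}\rho_k^l)$ for every positive definite $\Sigma^0$. Moreover,*

$$
|\hat u^l(k)|\asymp l^{\nu_k}\rho_k^{\,l}\qquad(l\to\infty)\tag{2.3}
$$

*for Lebesgue-almost every positive definite $\Sigma^0$, in each of the following cases.*

1. *The frequency $k$ is sign-definite, and $(\sigma_w,\sigma_b)$ is arbitrary.*
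2. *The pair $(\sigma_w,\sigma_b)$ lies outside a null set that depends only on $\phi$ and $v$.*
3. *The activation is tanh, and $(\sigma_w,\sigma_b)$ lies on the critical line, outside a countable set that depends only on $v$.*

*At criticality $\nu_k=-2m_k$. In case 2, $\nu_k=0$.*

The implied constants may depend on the input. Cases 2 and 3 cover all image sizes and all $k\in\Gamma$. So does case 1 when $\lambda$ is positive, for example when $v_0>1/2$.

The linearized depth scale is recovered when the one-part decomposition is optimal. Otherwise it is too short. Shrinking the initial perturbation does not repair it, since (2.3) holds almost everywhere.

### 2.3 The approach to criticality

Let $\|\theta\|_v$ be the minimum of $(\sum_\beta v_\beta(\vartheta\cdot\beta)^2)^{1/2}$ over $\vartheta\in\theta+2\pi\mathbb Z^d$.

**Corollary 2.2.** *Suppose that $\xi_c\to\infty$, that $n/\sqrt{\xi_c}\to\infty$, and that $k\in\Gamma$ satisfies $2\pi k/n\to\theta\notin2\pi\mathbb Z^d$. Then*

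$$
\xi_k\sim\frac{\sqrt{\xi_c/2}}{\|\theta\|_v},
$$

*whereas $\xi_k^{\rm lin}$ stays bounded.*

*Proof.* A part of frequency $\vartheta$ contributes $1/\xi_c-\log|\lambda(\vartheta)|$ to (2.2), and $-\log|\lambda(\vartheta)|\sim\|\vartheta\|_v^2/2$ as $\vartheta\to0$. Split a shortest lift of $2\pi k/n$ into $m\sim\|\theta\|_v\sqrt{\xi_c/2}$ parts that are equal up to $O(1/n)=o(1/m)$. This gives $1/\xi_k\le(1+o(1))\sqrt{2/\xi_c}\,\|\theta\|_v$.

This bound tends to zero, so the parts of an optimal decomposition tend to zero uniformly. By the AM–GM inequality, each contributes at least $(1-o(1))\sqrt{2/\xi_c}\,\|\vartheta\|_v$. The triangle inequality gives the matching lower bound. ∎

### 2.4 Critical networks on images of any size

Theorem 2.1 fixes $n$ and lets the depth grow. The next result holds for all $n$ and $l$ at once. Write $\theta=2\pi k/n\in(-\pi,\pi]^d$, let $|\theta|$ be its sup norm, and define

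$$
\mathcal M_l(k)=\sup\big\{|\hat u^l(k)|:\ \Sigma^0\succeq0,\ \Sigma^0_{\alpha,\alpha}=q^*\text{ for all }\alpha\big\},\qquad 
\Psi=|\theta|\Big(\sqrt l+\frac ln\Big).
$$

**Theorem 2.3.** *Let $\chi_1=1$. There are $c,C>0$ such that, for all $n$, $s$, $l\ge1$ and $k\neq0$,*

$$
\mathcal M_l(k)\le\frac Cl\,e^{-c\Psi}.
$$

*If $\lambda>0$ on $[-\theta_0,\theta_0]^d$, there are also $c',C'>0$, independent of $n,s,l,k$, such that*

$$
\mathcal M_l(k)\ge\frac{c'}l\,e^{-C'\Psi}\qquad\text{whenever }0<|\theta|\le\theta_0.
$$

The decay is therefore a stretched exponential up to depth $n^2$. Only beyond that depth does it become exponential, with a depth scale of order $n/|\theta|$. For the uniform kernel of width 3, any $\theta_0<2\pi/3$ is allowed.

## 3 Examples

### 3.1 Uniform kernels at criticality

For the uniform kernel of odd width $w\ge3$ we have $\lambda(\theta)=\prod_i\ell(\theta_i)$, where $\ell(t)=\sin(wt/2)/(w\sin(t/2))$. Put $\ell_j=\ell(2\pi j/n)$. Assume $n>w$ and $\ell_1^{n/2}\ge2/5$, which holds for all large $n$.

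The function $\ell$ is strictly log-concave on $|t|<2\pi/w$. On the rest of $[-\pi,\pi]$ it satisfies $|\ell|\le1/(w\sin(\pi/w))<2/5$. Hence $|\ell_j|<\ell_1^{|j|}$ for $2\le|j|\le n/2$.

Represent $k$ in $(-n/2,n/2]^d$. A decomposition is then optimal exactly when its parts lie in $\{0,\pm1\}^d$ and their $\ell^1$ norms add up to $|k|_1$. Thus (2.3) becomes

$$
|\hat u^l(k)|\asymp l^{-2|k|_\infty}\,\ell_1^{\,|k|_1l},\qquad\text{with}\quad \xi_k\sim\frac{6n^2}{\pi^2(w^2-1)|k|_1}\quad(n\to\infty).
$$

Frequencies with $|k|_\infty<n/w$ are sign-definite, so for them this holds at every critical point. For the $3\times3$ kernel and $\theta=(\pi/2,0)$, the depth scales are as follows.

| Image side $n$ | 8 | 32 | 224 |
|---|---|---|---|
| Linearized, $\xi_k^{\rm lin}$ | 0.91 | 0.91 | 0.91 |
| Exact, $\xi_k$ | 2.3 | 9.7 | 68 |

### 3.2 When linearization is exact

Suppose that no $\lambda_k$ vanishes. Merging parts two at a time shows that $\xi_k=\xi_k^{\rm lin}$ for all $k$ if and only if

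$$
\chi\le\min_{j,\,j',\,j+j'\ne0}\frac{|\lambda_{j+j'}|}{|\lambda_j\lambda_{j'}|}.
$$

Xiao et al. (2018) tested their depth scales with $n=10$, $v=(0.025,0.95,0.025)$, $\phi=\operatorname{erf}$, $\sigma_w=3/2$ and $\sigma_b=1/2$. For these values the threshold is about $0.976$, while $\chi\approx0.92$. The agreement they observed is therefore consistent with Theorem 2.1.

## 4 Discussion

We have determined the decay of spatial Fourier modes under the nonlinear mean field recursion. Near criticality, high frequencies persist far longer than linearization predicts, because low frequencies keep regenerating them. The regenerated amplitude is a polynomial in the amplitudes of slower modes (Theorem B.1), so at leading order it carries no independent information about the input. Our results thus leave the motivation for Delta-Orthogonal initialization intact.

Several questions remain open. We do not know whether the exceptional hyperparameter sets in Theorem 2.1 are empty. The lower bound in Theorem 2.3 is proved only in the main lobe of the kernel, and it uses inputs that depend on the depth. Finite channel counts and zero padding are not treated.

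---

# Supplemental Material

## A Convergence to the fixed point

Put $X^l(\alpha)=(q^l(\alpha),q^l(\alpha+s),u^l(\alpha))$ and $X^*=(q^*,q^*,q^*c^*)$. Equation (2.1) gives

$$
X^{l+1}=P\,\Phi(X^l),\qquad \Phi(q,q',u)=(V(q),V(q'),F(q,q',u)),
$$

where $\Phi$ acts pointwise. Fix all entries of $\Sigma^0$ except $u^0$ and its transposed entries. Let $U$ be a closed ball of values of $u^0$ on which $\Sigma^0$ is positive definite. In Sections A and B, estimates are uniform on $U$, and $a$ denotes a positive constant that may change from line to line.

**Lemma A.1.**

1. *$F$ is smooth, with bounded derivatives of every order, on the convex cone $\{q,q'\ge0,\ u^2\le qq'\}$. Moreover $\partial_u^rF=\sigma_w^2\mathbb E[\phi^{(r)}(h)\phi^{(r)}(h')]$ for $r\geq1$, so $\partial_uF>0$.*
2. *$f$ is a probability generating function. It satisfies $f(c)>c$ on $[-1,c^*)$ and $f(c)<c$ on $(c^*,1)$. Also $F_r:=\partial_u^rF(X^*)/r!>0$ for all $r\ge1$.*
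3. *$\chi_q:=V'(q^*)$ satisfies $0<\chi_q<\chi\le1$.*

*Proof.* Part 1 is Gaussian integration by parts, since all derivatives of $\phi$ are bounded. The map $V$ is increasing. The ratio $V(q)/q$ decreases strictly from $\infty$ to $0$, because $\phi$ is bounded and concave on $[0,\infty)$. Hence $q^*$ is unique and attracts every orbit of $V$.

Mehler's formula gives $f(c)=\sum_jp_jc^j$ with $p_j\ge0$ and $\sum_jp_j=1$. Here $p_0=\sigma_b^2/q^*>0$, and the other even coefficients vanish. Infinitely many $p_j$ are positive, as $\phi$ is not a polynomial. For $c\le0$ we get $f(c)\ge p_0+(1-p_0)c>c$. Strict convexity on $[0,1]$ gives the remaining inequalities for $f$. It also gives $\chi\le1$, with equality only if $\chi_1=1$, and shows that $c^*<1$ exactly when $\chi_1>1$. Since $c^*>0$, all $F_r$ are positive.

Let $h\sim\mathcal N(0,q^*)$. As functions of $|h|$, $h\phi(h)$ increases strictly and $\phi'(h)$ decreases strictly. Chebyshev's association inequality gives

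$$
0<\chi_q=\frac{\sigma_w^2}{q^*}\mathbb E[h\phi\phi']<\frac{\sigma_w^2}{q^*}\mathbb E[h\phi]\,\mathbb E[\phi']=\sigma_w^2(\mathbb E\phi')^2=f'(0)\le\chi.\qquad∎
$$

Let $\Delta_l$ be the minimum of $\sqrt{qq'}-u$ over all values $(q,q',u)=X^l(\alpha)$, with $\alpha\in\mathbb Z_n^d$ and $u^0\in U$.

**Lemma A.2.** *We have $X^l\to X^*$, and $q^l\to q^*$ exponentially fast. If $\chi_1=1$, then $\Delta_l\ge e^{-o(l)}$.*

*Proof.* The values of $q^l$ lie between the $V$-orbits of $\min q^0$ and $\max q^0$. These converge exponentially because $\chi_q<1$.

Two applications of Cauchy–Schwarz give

$$
\sqrt{PV(q)\cdot PV(q')}-PF(q,q',u)\ \ge\ P\big[F(q,q',\sqrt{qq'})-F(q,q',u)\big].
$$

Now $\partial_uF>0$ and $\partial_uF(q^*,q^*,q^*)=\chi_1$. So $\Delta_l>0$ for all $l$, and for each $0<b<\chi_1$ there is $\eta>0$ with $\Delta_{l+1}\ge b\min(\Delta_l,\eta)$ for large $l$. This proves the last claim. It also shows that $\inf_l\Delta_l>0$ when $\chi_1>1$.

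The correlations $c^l=u^l/\sqrt{q^l\,q^l(\cdot+s)}$ satisfy $c^{l+1}=Pf(c^l)+o(1)$, and $f$ is increasing. Therefore $c_-=\liminf\min c^l$ and $c_+=\limsup\max c^l$ satisfy $c_-\ge f(c_-)$ and $c_+\le f(c_+)$. The first inequality gives $c_-\ge c^*$. If $c^*=1$ we are done. Otherwise $\inf\Delta_l>0$ gives $c_+<1$, and hence $c_+\le c^*$. ∎

## B Asymptotics of the Fourier modes

Concatenating decompositions shows that $\prod_i\rho_{k_i}\le\rho_k$ whenever $k_1,\dots,k_r\in\Gamma$ sum to $k\in\Gamma$. Call the ordered tuple $(k_1,\dots,k_r)$ *tight for $k$* if $r\ge2$ and equality holds. In that case $\rho_{k_i}>\rho_k$ for each $i$. We divide $\Gamma$ into three classes:

* $k$ is *slaved* if $|\mu_k|<\rho_k$;
* $k$ is *resonant* if $|\mu_k|=\rho_k$, $\chi<1$, and some tuple is tight for $k$;
* $k$ is *free* otherwise.

Let $\mathcal F$ be the set of free frequencies and $Z=\{z\in\mathbb C^{\mathcal F}:z_{-j}=\bar z_j\}$. Define $(\mathsf Sz)_j=\operatorname{sign}(\lambda_j)z_j$. Put $\nu=-2$ at criticality and $\nu=0$ otherwise.

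**Theorem B.1.** *There are integers $\nu_k$ and polynomials $A_k$, independent of the input, and a $C^1$ submersion $z:U\to Z$, such that for every $k\in\Gamma$*

$$
\hat u^l(k)=l^{\nu_k}\rho_k^l\big(A_k(\mathsf S^lz)+o(1)\big)\quad\text{in }C^1(U).\tag{S1}
$$

*Every monomial $z^{\mathbf m}=\prod_{j\in\mathbf m}z_j$ of $A_k$ corresponds to an optimal decomposition of $k$. At criticality $\nu_k=-2m_k$. If $\chi<1$ and no frequency is resonant, then $\nu_k=0$.*

At this stage $A_k$ may be the zero polynomial. Let $\bar X^l$ be the spatial mean of $X^l$, and set $\chi^{(l)}=\partial_uF(\bar X^l)$ and $\pi_l=\prod_{j<l}\chi^{(j)}$. We need two lemmas.

**Lemma B.2.** *Let $\mathcal B$ be $C(U)$ or $C^1(U)$, and suppose that $X^l\to X^*$ in $\mathcal B$. Then for $k\in\Gamma$,*

$$
\limsup_l\|\hat X^l(k)\|_{\mathcal B}^{1/l}\le\rho_k,\qquad \limsup_l|\hat q^l(k)|^{1/l}\le(\chi_q/\chi)\,\rho_k.
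$$

**Lemma B.3.** *In $C^1(U)$, $X^l\to X^*$ and $\pi_l/(l^\nu\chi^l)$ converges to a positive function $\pi_\infty$.*

We derive the theorem from the lemmas and then prove them.

*Proof of Theorem B.1.* Fix $M\geq2$ with $\lambda_*^M<\min_\Gamma\rho_k$. Expand $F(X^l)$ about $\bar X^l$ with a remainder of order $M$, and take the $k$-th Fourier coefficient. By the lemmas, three kinds of terms are $O(e^{-al}\rho_k^l)$ in $C^1(U)$: the remainder, the terms containing a nonzero mode of $q^l$, and the products over tuples that are not tight. Hence

$$
\hat u^{l+1}(k)=\lambda_k\big(\chi^{(l)}\hat u^l(k)+H_l\big),\qquad 
H_l=\sum_{\text{tight}}(F_r+o(1))\prod_{i=1}^r\hat u^l(k_i)+O(e^{-al}\rho_k^l).\tag{S2}
$$

In particular, the increments of $\hat u^l(k)/(\pi_l\lambda_k^l)$ are $H_l/(\pi_{l+1}\lambda_k^l)$.

We prove (S1) by induction, in order of decreasing $\rho_k$. If tight tuples exist, let $\nu'$ be the largest value of $\sum_i\nu_{k_i}$ among them. Let $N_k=\sum F_r\prod_iA_{k_i}$, summed over the tight tuples attaining $\nu'$. The induction hypothesis gives

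$$
H_l=l^{\nu'}\rho_k^l\big(N_k(\mathsf S^lz)+o(1)\big).
$$

*Free $k$.* If there is no tight tuple, the increments are exponentially small. Otherwise $\chi=1$ and $\nu'\le-4$, so they are $O(l^{-2})$. In both cases $z_k=\lim\hat u^l(k)/(l^\nu\mu_k^l)$ exists in $C^1(U)$. Take $\nu_k=\nu$ and $A_k=z_k$.

*Slaved $k$.* The sequence $w_l=\hat u^l(k)/(l^{\nu'}\rho_k^l)$ satisfies

$$
w_{l+1}=(\mu_k/\rho_k+o(1))\,w_l+(\lambda_k/\rho_k)N_k(\mathsf S^lz)+o(1).
$$

Since $|\mu_k|<\rho_k$, it approaches the 2-periodic solution of the limiting recursion. That solution is $A_k(\mathsf S^lz)$, where $A_k$ is obtained from $N_k$ by multiplying the coefficient of each $z^{\mathbf m}$ by

$$
\lambda_k/(\mu^{\mathbf m}-\mu_k).\tag{S3}
$$

Take $\nu_k=\nu'$.

*Resonant $k$.* Here $\nu'\ge0$, and the increments are

$$
\frac{l^{\nu'}}{\pi_\infty\chi}\big(\operatorname{sign}(\lambda_k)^lN_k(\mathsf S^lz)+o(1)\big).
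$$

Monomials with $\mu^{\mathbf m}=-\mu_k$ alternate in sign, and their partial sums are $O(l^{\nu'})$. So (S1) holds with $\nu_k=\nu'+1$. The polynomial $A_k$ consists of the terms of $N_k$ with $\mu^{\mathbf m}=\mu_k$, divided by $\chi\nu_k$.

The stated values of $\nu_k$ follow by induction, because for slaved $k$ the minimum of $\sum_im_{k_i}$ over tight tuples is $m_k$.

It remains to show that $z$ is a submersion. Let $W$ be the complex span of $\{e_j:\lambda_j\ne0\}$, and let $D_l$ denote multiplication by $\partial_uF(X^l)>0$. If $\dot u^l$ is the derivative of $u^l$ in a direction in $W$, then $y_l=\dot u^l/\pi_l$ solves

$$
y_{l+1}=(\chi^{(l)})^{-1}PD_l\,y_l=(P+O(e^{-al}))\,y_l\quad\text{on }W.
$$

These maps are invertible on $W$. Indeed, $PD_ly=0$ implies $D_ly\perp W$, so $\langle y,D_ly\rangle=0$ and $y=0$.

We now use the discrete Levinson theorem (Benzaid and Lutz, 1987). Let $\Lambda$ be an invertible diagonal matrix with $\Lambda e_j=\lambda_je_j$. If $\sum_l\|R_l\|<\infty$ and every $\Lambda+R_l$ is invertible, then $y_{l+1}=(\Lambda+R_l)y_l$ has solutions $y^{(j)}_l=\lambda_j^l(e_j+o(1))$.

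Since the limit defining $z_k$ holds in $C^1$, for $j,k\in\mathcal F$ with $|\lambda_j|\le|\lambda_k|$ we obtain

$$
dz_k(y_0^{(j)})=\pi_\infty\lim_l\hat y_l^{(j)}(k)/\lambda_k^l=\pi_\infty\delta_{jk}.
$$

The matrix $(dz_k(y_0^{(j)}))_{j,k\in\mathcal F}$ is thus triangular with nonzero diagonal. The complexification of $dz$ is onto $\mathbb C^{\mathcal F}$, so $dz$ is onto $Z$. ∎

*Proof of Lemma B.2.* The matrix $D\Phi(X^*)$ is triangular with diagonal $(\chi_q,\chi_q,\chi)$. Given $\varepsilon>0$, choose a norm on $\mathbb C^3$ in which its operator norm is at most $\chi+\varepsilon$. Let $Y_l=\sum_{k\in\Gamma}\|\hat X^l(k)\|_{\mathcal B}$. For $l\ge1$, Taylor's formula with integral remainder gives, in $\mathcal B$,

$$
\hat X^{l+1}(k)=\lambda_k\sum_{r=1}^{M-1}\frac1{r!}\sum_{\substack{k_1+\dots+k_r=k\\k_i\in\Gamma}}D^r\Phi(\bar X^l)\big[\hat X^l(k_1),\dots,\hat X^l(k_r)\big]+O(Y_l^M).
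$$

With $M=2$ this gives $Y_{l+1}\le(\lambda_*(\chi+\varepsilon)+o(1))Y_l$. So $\varrho_k:=\limsup\|\hat X^l(k)\|_{\mathcal B}^{1/l}\le\lambda_*<1$. Now take $M$ with $\lambda_*^M<\min_\Gamma\rho_k$ and let $\varepsilon\to0$. We find

$$
\varrho_k\le\max\Big\{|\mu_k|,\ \lambda_*^M,\ \max_{2\le r<M}\ \max_{k_1+\dots+k_r=k}\prod_i\varrho_{k_i}\Big\}.
$$

Suppose that $\varrho_k>\rho_k$ for some $k$, and choose such a $k$ with $\varrho_k$ largest. Then $\varrho_k\le\prod_i\varrho_{k_i}$ for some tuple with $r\ge2$. Each $\varrho_{k_i}$ exceeds $\varrho_k$, so $\varrho_{k_i}\le\rho_{k_i}$ by maximality. Hence $\varrho_k\le\rho_k$, a contradiction.

The same argument applies to $q^{l+1}=PV(q^l)$ with $\chi_q$ in place of $\chi$. This replacement multiplies each $|\mu^{\mathbf m}|$ by at most $\chi_q/\chi$. ∎

*Proof of Lemma B.3.* Lemma A.2, and Lemma B.2 with $\mathcal B=C(U)$, give $X^l-\bar X^l=O(e^{-al})$. The correlation coefficient $\bar c_l$ of $\bar X^l$ therefore satisfies

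$$
\bar c_{l+1}=f(\bar c_l)+O(e^{-al}),\qquad \chi^{(l)}=f'(\bar c_l)+O(e^{-al}).
$$

If $\chi<1$, then $\bar c_l\to c^*$ exponentially, so $\chi^{(l)}=\chi+O(e^{-al})$.

If $\chi=1$, put $\delta_l=1-\bar c_l$. Since $(q+q')/2\ge\sqrt{qq'}$, Lemma A.2 gives $\delta_l\ge e^{-o(l)}$. The exponential error can thus be absorbed:

$$
\delta_{l+1}=\delta_l-\tfrac12f''(1)\delta_l^2+O(\delta_l^3).\tag{S4}
$$

Taking reciprocals gives $1/\delta_l=\frac12f''(1)l+O(\log l)$, and so $\chi^{(l)}=1-2/l+O(l^{-2}\log l)$.

In both cases $\pi_l/(l^\nu\chi^l)$ converges uniformly to a positive limit. A derivative with respect to $u^0$ satisfies $\dot u^{l+1}=P(\partial_uF(X^l)\dot u^l)$, and $\partial_uF(X^l)=\chi^{(l)}(1+O(e^{-al}))$. Thus $\|\dot u^l\|_\infty=O(\pi_l)$, which is summable. The variances do not depend on $u^0$. It follows that $X^l\to X^*$ in $C^1(U)$ and that $\sum_l\nabla\log\chi^{(l)}$ converges uniformly. ∎

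## C Absence of cancellation

**Lemma C.1.** *In each of the three cases of Theorem 2.1, with suitable exceptional sets, $A_k$ is not the zero polynomial. In case 2, moreover, $\chi<1$ and no frequency is resonant.*

*Proof of Theorem 2.1.* The upper bound is (S1). Since $Z$ is a real form of $\mathbb C^{\mathcal F}$, the nonzero polynomial $A_k(z)A_k(\mathsf Sz)$ vanishes only on a null subset of $Z$. The preimage of a null set under a $C^1$ submersion is null, so (2.3) holds for almost every $u^0\in U$. Cover the admissible values of $u^0$ by countably many balls, and apply Fubini's theorem to the other entries of $\Sigma^0$. ∎

*Proof of Lemma C.1.*

**Case 1.** The entries of a tuple that is tight for a sign-definite $k$ are themselves sign-definite. We show by induction that $A_k$ is nonzero with nonnegative coefficients. This is clear for free $k$. For other $k$, the polynomial $N_k$ has these properties because $F_r>0$, and each of its monomials has $\mu^{\mathbf m}=\rho_k$. In the slaved case the factor (S3) is positive. In the resonant case no monomial is discarded.

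**A formula for the coefficients.** Put $\gamma_r=F_r/\chi$. Consider multisets $\mathbf m$ in $\Gamma$ with no nonempty sub-multiset of sum zero. By the pigeonhole principle applied to partial sums, they have fewer than $n^d$ parts. They form a finite family that does not depend on $(\sigma_w,\sigma_b)$ and contains every optimal decomposition.

Set $a_{\mathbf m}=1$ if $\mathbf m$ has one part. If $\mathbf m$ has $m\ge2$ parts and sum $k$, set

$$
a_{\mathbf m}=\frac{\lambda_k}{\chi^{m-1}\lambda^{\mathbf m}-\lambda_k}\sum_{r=2}^m\gamma_r\sum_{\mathbf m_1\uplus\dots\uplus\mathbf m_r=\mathbf m}a_{\mathbf m_1}\cdots a_{\mathbf m_r}.\tag{S5}
$$

The inner sum runs over ordered tuples of nonempty multisets.

Let $\mathbf m$ be an optimal decomposition of $k$ with $m_k$ parts, and suppose that no frequency is resonant, which is automatic at criticality. Each part of $\mathbf m$ is then free. If a sub-multiset with at least two parts has its sum in $\Gamma$, it is a shortest optimal decomposition of that sum, which is therefore slaved. If its sum is outside $\Gamma$, (S5) assigns it the value zero. By (S3) and induction, $a_{\mathbf m}$ is the coefficient of $z^{\mathbf m}$ in $A_k$.

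It thus suffices to show that $a_{\mathbf m}\ne0$ for $m\ge2$ and $k\in\Gamma$. We obtain exceptional sets for each $n$ and $\mathbf m$, and then take their countable union. Write $\kappa_r(q,c)=\mathbb E[\phi^{(r)}(h)\phi^{(r)}(h')]$ for Gaussians of variance $q$ and correlation $c$, so that $\gamma_r=\kappa_r/(r!\,\kappa_1)$ at $(q^*,c^*)$.

**Case 2.** Regard (S5) as a rational function of $\chi,\gamma_2,\dots,\gamma_m$. Suppose that

$$
\chi\to\infty,\qquad\gamma_r\to\gamma_r^\infty\in\mathbb R\setminus\{0\}\quad(2\le r\le m).\tag{S6}
$$

By induction, every coefficient with at least two parts tends to zero. Hence $\chi^{m-1}a_{\mathbf m}$ tends to $\gamma_m^\infty\lambda_k/\lambda^{\mathbf m}$ times the number of orderings of $\mathbf m$, which is nonzero. We parametrize each phase by a subset of a connected domain on which $\chi$ and the $\gamma_r$ are real analytic, and within which the limit (S6) can be taken.

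For the ordered phase use $(q,\chi)\in(0,\infty)^2$, with $c=1$ and $\sigma_w^2=\chi/\kappa_1(q,1)$. Then (S6) holds as $\chi\to\infty$ at fixed $q$.

For the chaotic phase use $(q,c)\in(0,\infty)\times(-1,1)$, with

$$
\sigma_w^2=\frac{q(1-c)}{\kappa_0(q,1)-\kappa_0(q,c)},\qquad\chi=\sigma_w^2\kappa_1(q,c).
$$

These functions extend continuously to $c=-1$, where $\kappa_r(q,-1)=(-1)^{r+1}\kappa_r(q,1)$ and $\chi=q\kappa_1(q,1)/\kappa_0(q,1)$. For $r\ge1$,

$$
\sqrt{2\pi q}\,\kappa_r(q,1)\to\int_{\mathbb R}(\phi^{(r)})^2\in(0,\infty)\qquad(q\to\infty).
$$

The integral is finite by $r-1$ integrations by parts, since $\phi'\in L^1$ and all derivatives are bounded. As $\kappa_0$ is bounded, (S6) holds when $q\to\infty$ and $c\to-1$ sufficiently fast.

After clearing denominators, $a_{\mathbf m}$ is therefore a nonzero real analytic function on each domain, and its zero set is null. A resonance, a vanishing denominator, or criticality confines the nonconstant analytic function $\chi$ to a finite set, which is again a null condition. Finally, $\sigma_w^2$ and $\sigma_b^2=q-\sigma_w^2\kappa_0(q,1)$ are smooth on both domains, so null sets map to null sets of hyperparameters.

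**Case 3.** A critical point is determined by $q=q^*$. There $\chi=c^*=1$, so the optimal decompositions do not depend on $q$, and $a_{\mathbf m}$ is real analytic in $q>0$. Its zeros are countable unless it vanishes identically.

Suppose that it does vanish identically. The variable $\gamma_m$ enters (S5) only through the term $r=m$, with a nonzero constant coefficient. So there is a polynomial $Q$ such that

$$
\gamma_m(q)=Q(\gamma_2(q),\dots,\gamma_{m-1}(q))\qquad\text{for all }q>0.\tag{S7}
$$

Let $y=\phi'=1-\tanh^2$ and $K(q)=\mathbb E_{h\sim\mathcal N(0,q)}[y(h)]$. Then $K\in C^\infty[0,\infty)$ and $K^{(j)}=2^{-j}\mathbb E[y^{(2j)}]$. The identity

$$
(y^p)''=4p^2y^p-(4p^2+2p)y^{p+1}
$$

shows that $y^{(2j)}$ is a polynomial in $y$ of degree exactly $j+1$, without constant term. Likewise, for $r\ge1$, $\phi^{(r)}$ is an even or odd polynomial in $\tanh$ of degree exactly $r+1$ that is divisible by $y$. So $(\phi^{(r)})^2$ is a polynomial in $y$ of degree exactly $r+1$, without constant term. It follows that $\kappa_r(q,1)$ is a linear combination of $K,K',\dots,K^{(r)}$ with constant coefficients, in which the coefficient of $K^{(r)}$ is nonzero.

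Consequently (S7) is a differential equation $K^{(m)}=\mathcal R(K,\dots,K^{(m-1)})$, where $\mathcal R$ is rational with a power of $\kappa_1$ as denominator. Since $\kappa_1(0,1)=1$, the function $\mathcal R$ is analytic at the initial data for $q=0$. By existence and uniqueness for analytic differential equations, the Taylor series of $K$ at $0$ has a positive radius of convergence. But its coefficients are

$$
\frac{K^{(j)}(0)}{j!}=\frac{(2j+1)!}{2^j\,j!}\cdot\frac{\phi^{(2j+1)}(0)}{(2j+1)!}.
$$

The Taylor series of tanh has the finite radius $\pi/2$, so the series of $K$ has radius zero. This is a contradiction. ∎

## D Bounds uniform in the image size

Throughout this section $\chi_1=1$ and $q^l\equiv q^*$, and constants do not depend on $n,s,l,k$. The deviation $x^l=u^l-q^*$ obeys

$$
x^{l+1}=Pg(x^l),\qquad g(x)=q^*f(1+x/q^*)-q^*,\qquad g(0)=0,\quad g'(0)=1.
$$

Cauchy's estimates for $\phi$ and Lemma A.1 give $|g^{(r)}|\le B^r(r!)^2$ on $[-2q^*,0]$ for some $B$ and all $r\ge1$. By monotonicity, $f^{\circ l}(-1)\le u^l/q^*\le1$. The scalar version of (S4) then gives

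$$
\|x^l\|_\infty\le C_0/l.\tag{S8}
$$

### D.1 The upper bound

We use a sup-norm variant of the exponentially weighted norms of Foias and Temam (1989). Let $\operatorname{bw}(x)$ be the largest $|\theta|$ in the Fourier support of $x$. For $R\ge0$, define

$$
\|x\|_R=\inf\Big\{\sum_je^{R\operatorname{bw}(x_j)}\|x_j\|_\infty:\ x=\sum_jx_j\Big\},
$$

where the infimum is over finite sums. Since $\operatorname{bw}(xy)\le\operatorname{bw}(x)+\operatorname{bw}(y)$, this norm is submultiplicative. It increases with $R$, and

$$
\|x\|_\infty\le\|x\|_R\le e^{\pi R}\|x\|_\infty,\qquad|\hat x(k)|\le e^{-R|\theta|}\|x\|_R.
$$

**Lemma D.1.** *There are $b>0$ and $C_1\ge1$ such that, with $R(t)=b(\sqrt t+t/n)$,*

$$
\|P^tx\|_{R+R(t)}\le C_1\|x\|_R\qquad\text{for all integers }t\ge0\text{ and all }R\ge0.
$$

*Proof of the upper bound in Theorem 2.3.* Let $T=\lfloor\varepsilon l\rfloor$ and $\eta=4C_0C_1/l$, where $\varepsilon\le1/2$ is a small constant. If $T<2$, then $l$ and $\Psi$ are bounded and (S8) suffices. Otherwise put $B_1=e^{2\pi b}B$, and take $\varepsilon$ small enough that $B_1T\eta\le1/2$ and $8C_1B_1^2T\eta\le1$.

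The function $g$ need not be analytic at $0$, so we use Taylor's formula with a remainder of order $T$. The remainder has sup norm at most $T!\,(B\|x\|_\infty)^T$, and $e^{\pi R(T)}\le e^{2\pi bT}$. If $x$ takes values in $[-2q^*,0]$, $R\le R(T)$ and $\|x\|_R\le\eta$, it follows that

$$
\|g(x)-x\|_R\le\sum_{r=2}^Tr!\,(B_1\eta)^r\le4B_1^2\eta^2.
$$

With $l_0=l-T$ we have

$$
x^{l_0+t}=P^tx^{l_0}+\sum_{j<t}P^{t-j}\big(g(x^{l_0+j})-x^{l_0+j}\big).
$$

Now use (S8), Lemma D.1 and $R(t)\le R(j)+R(t-j)$. Induction on $t\le T$ gives

$$
\|x^{l_0+t}\|_{R(t)}\le\eta/2+4C_1B_1^2T\eta^2\le\eta.
$$

Hence $|\hat x^l(k)|\le\eta e^{-R(T)|\theta|}$, and $R(T)|\theta|\ge c\Psi$. ∎

*Proof of Lemma D.1.* Let $t\ge1$. On $[-\pi,\pi]^d$, the assumptions on $v$ give $|\lambda(\theta)|\le e^{-c|\theta|^2}$ and $|\nabla\lambda(\theta)|\le C|\theta|$. After decreasing $c$, the derivatives of $\lambda^t$ of order $r\le d$ are therefore bounded by $Ct^{r/2}e^{-ct|\theta|^2}$.

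Fix a smooth $\psi$ that equals 1 on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Let $J$ be the least integer with $2^J>\sqrt t$. Set $\psi_{-1}=0$, $\psi_J=1$, and $\psi_j(\theta)=\psi(2^{-j}\sqrt t\,\theta)$ for $0\le j<J$. Then $P^t=\sum_{j=0}^JQ_j$, where $Q_j$ has multiplier $\lambda^t(\psi_j-\psi_{j-1})$.

This multiplier is supported in $|\theta|\le\pi2^j/\sqrt t$. For $j\ge1$ it vanishes on $|\theta|\le2^{j-2}/\sqrt t$. So its derivatives of order $r\le d$ are at most $Ct^{r/2}e^{-c4^j}$. Apply Cauchy–Schwarz with the weight $(1+|\alpha|/\sqrt t)^d$, followed by Parseval's identity. The $\ell^1(\mathbb Z^d)$ norm of the corresponding kernel is then at most

$$
Ct^{d/4}(2^j/\sqrt t)^{d/2}e^{-c4^j}\le C_2e^{-c_24^j}.
$$

Periodization does not increase this norm, so $\|Q_jx\|_\infty\le C_2e^{-c_24^j}\|x\|_\infty$ on $\mathbb Z_n^d$.

The bandwidth $\omega=\operatorname{bw}(Q_jx)$ is at most $\min(\operatorname{bw}(x),\pi2^j/\sqrt t)$. It is either $0$ or at least $2\pi/n$. Thus

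$$
R(t)\,\omega\le b\big(\sqrt t\,\omega+t\omega^2/2\pi\big)\le5b\,4^j.
$$

Take $b=c_2/10$, apply these bounds to each term in a representation of $x$, and sum over $j$. ∎

### D.2 The lower bound

We build frequency $k$ from low frequencies by repeated merging. The idea of a cascade with positive Fourier coefficients is borrowed from Montgomery-Smith (2001). Because $\lambda$ can be negative outside its main lobe, we apply it to a single Taylor coefficient that involves only the main lobe.

*Proof of the lower bound in Theorem 2.3.*

**Step 1: inputs.** Let $\tau=\tau_0/l$. Choose the constant $\tau_0\in(0,q^*)$ so small that $g'(-\tau)^l\ge1/2$ for all $l\geq1$. Consider $x^0=-\tau+\tau p$ with $\|p\|_\infty\le1/4$.

For real $p$, this input comes from $\Sigma^0=(q^*-\tau)\mathbf 1\mathbf 1^{\mathsf T}+\tau(I+B_p)$. Here $B_p$ has the entry $p(\alpha)$ at $(\alpha,\alpha+s)$ and at $(\alpha+s,\alpha)$, and zeros elsewhere. The matrix $I+B_p$ is diagonally dominant, so $\Sigma^0$ is positive definite with diagonal $q^*$.

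The recursion also makes sense for complex $p$. Indeed $|1+x^0/q^*|<1$, and both $f$ and averaging preserve the open unit disc. On that disc $|f'|\le f'(1)=1$. Thus $x^l$ is holomorphic in $p$, and $\|x^l\|_\infty\le\|x^0\|_\infty\le2\tau$.

**Step 2: splitting the frequency.** Put

$$
m=\min\big\{|k|_\infty,\ \lceil|\theta|\sqrt l/2\pi\rceil\big\},\qquad E=|\theta|^2l/m^2.
$$

Then $m\le\sqrt l$, $m\le1+\Psi$ and $mE\le2\pi\Psi$. Write $k=k_1+\dots+k_m$, where each coordinate of $k_i$ is the floor or the ceiling of the corresponding coordinate of $k/m$. For $I\subset\{1,\dots,m\}$, let $k_I=\sum_{i\in I}k_i$. The frequency $2\pi k_I/n$ has sup norm at most $\min(|\theta|,2|I||\theta|/m)$.

There is a constant $A$ with $\lambda(\vartheta)\ge e^{-A|\vartheta|^2}$ on $[-\theta_0,\theta_0]^d$. Hence

$$
\lambda_{k_I}>0,\qquad\lambda_{k_I}^{\,t}\ge e^{-4AE}\quad\text{for }0\le t\le l/|I|^2.\tag{S9}
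$$

Take $p=\sum_i\zeta_ie_{k_i}$. For nonempty $I$, the coefficient of $\prod_{i\in I}\zeta_i$ in $x^t$ has the form $a_I^te_{k_I}$. Here $a^0_I=\tau$ if $|I|=1$, and $a_I^0=0$ otherwise. The chain rule gives

$$
a_I^{t+1}=\lambda_{k_I}\sum_{\Pi}g^{(|\Pi|)}(\bar x^t)\prod_{I'\in\Pi}a^t_{I'}.\tag{S10}
$$

The sum runs over set partitions $\Pi$ of $I$, and $\bar x^t=g^{\circ t}(-\tau)\in[-\tau,0]$. Every term is nonnegative.

**Step 3: the cascade.** For $2\le r\le m$, let $T_r=\lfloor l/r^2\rfloor\ge l/(2r^2)$. Put $t_1=0$ and $t_r=T_2+\dots+T_r$, so that $t_r<l$. Define

$$
b_r=\min\big\{a_I^t/(r!\,\tau):\ |I|=r,\ t_r\le t\le l\big\}.
$$

By (S9), $b_1\ge\frac12e^{-4AE}$. For $r\ge2$, put $r'=\lfloor r/2\rfloor$ and $r''=\lceil r/2\rceil$. In (S10), keep only the one-block partition and the partitions into two blocks of sizes $r'$ and $r''$. There are at least $\frac12\binom r{r'}$ of the latter. Summing their contributions over the last $T_r$ steps and using (S9), we get

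$$
b_r\ge T_r\cdot\tfrac12e^{-4AE}\cdot\tfrac12g''(-\tau_0)\,\tau\,b_{r'}b_{r''}.
$$

So there is a constant $c_3\in(0,1/2]$ such that $\beta=c_3e^{-4AE}$ satisfies $b_1\ge\beta$ and $b_r\ge\beta r^{-2}b_{r'}b_{r''}$. Since $r'r''\ge r^2/5$, induction gives $b_r\ge r^2(\beta/25)^{2r-1}$.

Apply Cauchy's estimate on the polydisc $|\zeta_i|\le1/(16m)$. It yields a complex $p$ with $\|p\|_\infty\le1/16$ for which

$$
|\hat x^l(k)|\ge(16m)^{-m}\,m!\,\tau\,b_m\ge\tau e^{-C(1+\Psi)}.\tag{S11}
$$

**Step 4: return to real inputs.** Write this $p$ as $p_1+ip_2$ with $p_1,p_2$ real. Let $h(\zeta)$ be the value of $\hat x^l(k)/(2\tau)$ for the input $p_1+\zeta p_2$. By Step 1, $h$ is holomorphic and bounded by 1 on $|\zeta|\le3$, and $|h|\le\mathcal M_l(k)/(2\tau)$ on $[-3,3]$.

Let $\varpi>0$ be the harmonic measure of $[-3,3]$ in the upper half of this disc, seen from $i$. It is an absolute constant. Since $\log|h|$ is subharmonic,

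$$
|h(i)|\le\big(\mathcal M_l(k)/2\tau\big)^{\varpi}.
$$

Together with (S11), this gives $\mathcal M_l(k)\ge(c'/l)\,e^{-C'\Psi}$. ∎
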